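\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\scrC}{\mathscr C}
\newcommand{\scrF}{\mathscr F}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{The size of confidence sets in a two-community stochastic block model on any highly connected graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine how much uncertainty about two communities remains when exact recovery is impossible. Community sizes are unknown, and every pair of vertices has its own known edge distributions. We assume that the likelihood ratios of single edges are uniformly bounded and that the Hellinger information across the weakest cut diverges, however slowly. No expansion, geometry or symmetry is required. Join each pair $e$ independently with probability $1-\rho_e^t$, where $\rho_e$ is its Hellinger affinity, and let $\kappa(t)+1$ be the expected number of components. We prove that (1) the logarithm of the cardinality of the smallest confidence set and (2) the minimax rate of recovery, measured by the Hellinger-weighted number of misclassified pairs, both lie between $\lfloor\kappa(1+o(1))\rfloor$ and $\kappa(1-o(1))$, at every fixed confidence level. The posterior for the uniform prior attains the upper bound, and the lower bound applies to every procedure. Both follow from inequalities at finite graph size. They also determine, to the same accuracy, how many posterior draws are needed to form a confidence set.
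\end{abstract}

\section{Communities in inhomogeneous random graphs}

In the stochastic block model \citep{HLL}, the distribution of an edge depends on the communities of its endpoints. In many networks it also depends on known features of the pair, such as distance, activity, or whether the pair was measured at all. Below the threshold for exact recovery, some errors are unavoidable. An honest statistical report is then a set of community assignments, and the basic question is how large that set has to be.

\citet{KvW18,KvW21} construct such confidence sets from credible sets in homogeneous models. Their 2021 paper bounds misplaced posterior mass by a sum of Hellinger affinities, and interprets the result through the components of the Erd\H os--R\'enyi graph. It asks whether the resulting conditions are necessary, and how early a posterior sampler may be stopped. We show that the link with random graph components is an asymptotically sharp law, valid far beyond the homogeneous model, and we use it to address both questions.

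\subsection{Recovery on special and on general graphs}

For homogeneous models, the threshold for exact recovery is due to \citet{ABH} and \citet{MNS}, and the minimax error rate below it to \citet{ZZ}. There are sharp results for degree-corrected models \citep{GMZZ} and for exact recovery in Euclidean models \citep{GGNW}. In these results the bottleneck is the classification of one vertex given all others. That principle fails on general graphs, where large groups of vertices can be misclassified together.

For general graphs, \citet{ABBS} give a condition for exact recovery in terms of the Cheeger constant. \citet{CSG} give conditions in terms of cuts, which match up to constants on homogeneous graphs, and leave a general theory of partial recovery open. The information-percolation bounds of \citet{AB} and \citet{PW} prove impossibility on every graph. For weakly informative edges they use percolation probabilities close to $2(1-\rho_e)$, twice the value that appears below.

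In the direction of achievability, linear codes that tolerate erasures also tolerate errors \citep{Sam,HSS}. A recent preprint \citep{Bhat} proves the sharp form: on a symmetric channel with affinity $\rho$, a binary linear code has no more conditional entropy than under erasures of probability $\rho$. For identical symmetric edge distributions, this bounds the expected posterior entropy by $\kappa(1)\log2$. No matching converse holds for general codes, as random codes of rate between $1-\rho$ and capacity show. Our main contribution is that the converse does hold for highly connected graphs, including the asymmetric edge distributions of the stochastic block model.

\subsection{Rates of recovery and sizes of confidence sets}

Give each pair the weight $a_e=-\log\rho_e$, and let $\lambda$ be the weight of the minimum cut. Let $d(\theta,\eta)$ be the weight of the pairs that one assignment separates and the other does not. Suppose that the edge distributions are known, that their likelihood ratios are uniformly bounded, and that $\lambda\to\infty$. With $\ep=\lambda^{-1/13}$, we show the following.
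\begin{itemize}
\item[(i.)] For every true assignment, the posterior concentrates within $d$-distance $\kappa(1-\ep)$ of the truth (theorem~\ref{thm:upper}). This does not need bounded likelihood ratios.
\item[(ii.)] If $\kappa(1+\ep)\ge1$, every estimator misses most assignments by more than $\kappa(1+\ep)$ with high probability. Every set of at most $e^{\kappa(1+\ep)}$ assignments has vanishing average coverage (theorem~\ref{thm:lower}).
\item[(iii.)] At every fixed confidence level, the least radius and the least log-cardinality of a confidence set lie between $\lfloor\kappa(1+\ep)\rfloor$ and $\kappa(1-\ep)$ for large $\lambda$ (theorem~\ref{thm:main}).
\item[(iv.)] The same two exponents bound the number of posterior draws that is needed to cover the truth (corollary~\ref{cor:stop}).
\end{itemize}
Replacing $t=1$ by $1\pm\ep$ multiplies the information in every edge by $1+o(1)$. This is also the accuracy of the homogeneous minimax rates of \citet{ZZ}. There is no assumption relating $\lambda$ to the number of vertices, so the results cover the whole range from exact recovery to errors that are a substantial power of $n$, or larger.

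\section{The inhomogeneous two-community model}

Let $V$ be a set of $n\ge2$ vertices. A \emph{community assignment} is a vector $\theta\in\{-1,1\}^V$, identified with $-\theta$. The set $\Theta$ of assignments contains all community sizes. For every unordered pair $e=uv$, two probability densities $p_e,q_e$ are given. The observations $X=(X_e)$ are independent, and $X_e$ has density $p_e$ if $\theta_u=\theta_v$ and $q_e$ otherwise. We write $P_\theta$ for the law of $X$ and $p_\theta$ for its density. Bernoulli densities give the stochastic block model, and $p_e=q_e$ describes a pair that is not measured. The prior on $\Theta$ is uniform, and $\Pi(\,\cdot\,|X)$ is the posterior.

We assume that the affinities $\rho_e=\int\sqrt{p_eq_e}$ are positive, and put
\[
 a_e=-\log\rho_e,\qquad a(x)=\sum_{e\in x}a_e
\]
for sets $x$ of pairs. The \emph{cut} of a sign vector $\sigma$ is $\partial\sigma=\{uv:\sigma_u\ne\sigma_v\}$. Let $\scrC$ be the set of cuts, including the empty one, and let $\scrC_r=\{x\in\scrC:a(x)\le r\}$. We assume throughout that
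\[
 \lambda=\min\{a(x):x\in\scrC,\ x\ne\varnothing\}>0 .
\]
For fixed $\theta$, the map $\eta\mapsto\partial(\theta\eta)$ is a bijection from $\Theta$ to $\scrC$, and
\begin{equation}\label{eq:d}
 d(\theta,\eta)=a\bigl(\partial(\theta\eta)\bigr)=-\log\int\sqrt{p_\theta p_\eta}
\end{equation}
is a metric. Its closed balls are denoted $B(\theta,r)$. If all weights equal $a_0$, then $d=a_0k(n-k)$, where $k\le n/2$ is the number of misclassified vertices.

The lower bounds use the condition that, for some $J\ge1$ and all $e$,
\begin{equation}\label{eq:J}
 e^{-J}p_e\le q_e\le e^{J}p_e .
\end{equation}
It implies $a_e\le J$. For Bernoulli edges with probabilities at most $1/2$, it asks that the within- and between-community probabilities have a bounded ratio.

\begin{definition}
For $t\ge0$, the \emph{Hellinger graph} $H_t$ on $V$ contains each pair $e$ independently with probability $1-\rho_e^t$. Let $k_t+1$ be its number of components, and let $\kappa(t)=\E k_t$.
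\end{definition}

The function $\kappa$ does not depend on $\theta$ or on the data, and can be evaluated by simulating $H_t$. Exactly $2^{k_t}$ cuts contain no edge of $H_t$. This gives the identities of \citet{FK},
\begin{equation}\label{eq:FK}
 Z(t):=\sum_{x\in\scrC}e^{-ta(x)}=\E\,2^{k_t},\qquad
 \sum_{x,x'\in\scrC}e^{-ta(x\cup x')}=\E\,4^{k_t}.
\end{equation}

\section{Posterior concentration}

We first compare the exponential moments in (\ref{eq:FK}) with the mean $\kappa$. Part (1) of the next lemma is a form of the contraction argument in network reliability \citep{Karger}. Part (2) follows the tensorization argument of \citet{Sam}. Used alone, it would lose a constant factor in $t$. Part (1) allows us to apply it with a base close to one, where the loss vanishes.

\begin{lemma}\label{lem:perc}
For $s,t\ge0$, $z>0$ and $q>1$,
\begin{itemize}
\item[(1.)] $\E(1+z)^{k_{t+s}}\le\E(1+ze^{-\lambda s/2})^{k_t}$, and $\kappa(t+s)\le e^{-\lambda s/2}\kappa(t)$;
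\item[(2.)] $\E\,q^{k_{qt}}\le q^{\kappa(t)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Couple the graphs $H_t$ by letting $e$ appear at rate $a_e$. Then $k_t$ decreases by one at a rate equal to the total weight between components. If $k_t\ge1$, every component has boundary weight at least $\lambda$, so the rate is at least $\lambda k_t/2$. For $f(w)=1+ze^{-\lambda(s-w)/2}$ it follows that
\[
 \frac{d}{dw}\E f(w)^{k_{t+w}}
 \le\E\Bigl[k_{t+w}f(w)^{k_{t+w}-1}\Bigl(f'(w)-\frac\lambda2\bigl(f(w)-1\bigr)\Bigr)\Bigr]=0 .
\]
This proves the first inequality in (1). The second follows as $z\downarrow0$.

For (2), let $F$ be a function on $\{0,1\}^m$ that increases by an amount in $[0,1]$ when a coordinate changes from $0$ to $1$. Let $\omega,\omega'$ have independent Bernoulli coordinates with means $\pi_e$ and $\pi'_e=\log_q(1+(q-1)\pi_e)$. We claim that
\[
 \log_q\E\,q^{F(\omega)}\le\E F(\omega').
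\]
For $m=1$, this is convexity of $w\mapsto\log_q(1-\pi+\pi q^w)$ on $[0,1]$. In general, apply that case to $\omega_1\mapsto\log_q\E[q^{F(\omega)}|\omega_1]$, whose increment lies in $[0,1]$, and use induction for the other coordinates.

With $w=(q-1)\pi$ we have
\[
 \frac{d\log\pi'}{d\log\pi}=\frac{w}{(1+w)\log(1+w)}\ge\frac1q .
\]
Since $\pi'=1$ at $\pi=1$, we get $\pi'\le\pi^{1/q}$. Now let $\omega_e$ indicate that $e$ is absent, let $\pi_e=\rho_e^{qt}$, and let $F+1$ be the number of components. As $F$ is increasing and $\pi_e'\le\rho_e^t$, the claim gives (2).
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\lambda\ge2$ and $0<\ep<1$ satisfy $\ep\lambda\ge4\log\lambda+2$. Put
\[
 \kappa_-=\kappa(1-\ep),\qquad \beta=\exp\bigl(-\tfrac\ep4\max\{\lambda,\kappa_-\}\bigr).
\]
Then for every $\theta\in\Theta$, the ball $B=B(\theta,\kappa_-)$ has at most $e^{\kappa_-}$ elements, and
\begin{equation}\label{eq:upper}
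 P_\theta\Pi(\Theta\setminus B|X)\le\beta,\qquad
 P_\theta\bigl(p_\eta(X)\ge p_\theta(X)\text{ for some }\eta\notin B\bigr)\le\beta .
\end{equation}
\end{theorem}

\begin{proof}
Take $q=1+1/\lambda$ and $s=2\log(\lambda)/\lambda$. By assumption, $q(1-\ep)+s\le1-\ep/2$. Lemma~\ref{lem:perc} gives
\begin{equation}\label{eq:Z}
 Z(1-\ep/2)\le\E\,2^{k_{q(1-\ep)+s}}\le\E\,q^{k_{q(1-\ep)}}\le e^{\kappa_-/\lambda}.
\end{equation}
Since $1/\lambda\le\ep/4$, we find $|B|\le e^{(1-\ep/2)\kappa_-}Z(1-\ep/2)\le e^{\kappa_-}$.

Both $\Pi(\{\eta\}|X)$ and the indicator of $\{p_\eta\ge p_\theta\}$ are at most $\sqrt{p_\eta/p_\theta}$, which has mean $e^{-d(\theta,\eta)}$. Each $\eta\notin B$ has $d(\theta,\eta)\ge\max\{\lambda,\kappa_-\}$. So both left-hand sides in (\ref{eq:upper}) are at most
\[
 \sum_{\eta\notin B}e^{-d(\theta,\eta)}\le e^{-\frac\ep2\max\{\lambda,\kappa_-\}}\,Z(1-\ep/2)\le\beta .\qedhere
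\]
\end{proof}

\section{Limits to the recovery of community assignments}

For the converse we show that some wrong assignment is exponentially more likely than the truth. A second-moment argument gives this with a probability that is small, but not too small. Concentration then raises that probability to nearly one, as in \citet{Frieze}.

The difficulty is that competing assignments share data. Their overlaps carry noise, and for asymmetric edge distributions they also carry a bias that depends on $\theta$. Both are controlled in appendix~\ref{app:cuts}. To control the bias we need a special family of competitors.

\subsection{A family of competing assignments}

Put $\delta=\lambda^{-1/6}$. For each cut $x$, fix a sign vector $\sigma^x$ with $\partial\sigma^x=x$. Let $\deg_x(u)$ be the weight of the pairs in $x$ that contain $u$.

\begin{definition}
A family $\scrF$ of cuts is \emph{aligned} if $\sigma^x_u=\sigma^{x'}_u$ whenever $x,x'\in\scrF$ and both $\deg_x(u)$ and $\deg_{x'}(u)$ are at least $1/\delta$.
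\end{definition}

\begin{lemma}\label{lem:family}
Suppose that $\lambda\ge64$, $1\le t\le2$ and $\kappa(t)\ge1$. There is an $r\ge\lambda\kappa(t)/12$ with
\begin{equation}\label{eq:r}
 r\ge\lambda,\qquad \log Z(t)\le8r/\lambda,\qquad|\scrC_r|\le e^{3r},
\end{equation}
and an aligned family $\scrF$ of cuts with weights in $[r/2,r]$, such that
\begin{equation}\label{eq:moments}
 \sum_{x\in\scrF}e^{-ta(x)}\ge\frac{2^{-2\delta r}}{r}Z(t),\qquad
 \sum_{x,x'\in\scrF}e^{-ta(x\cup x')}\le e^{8r/\lambda}Z(t).
\end{equation}
\end{lemma}

\begin{proof}
Write $Z=Z(t)$ and $L=\log Z$, and give a cut $x$ the mass $e^{-ta(x)}$. By Jensen's inequality $L\ge\kappa(t)\log2$. So $Z\ge2$, and the non-empty cuts have mass at least $Z/2$.

Let $r_0=\lambda\max\{1,L/16\}$ and $s=4/\lambda$. If $L\le16$, no non-empty cut has weight below $r_0$. Otherwise, by lemma~\ref{lem:perc} and $1+e^{-2}<2^{1/4}$, the cuts of weight below $r_0$ have mass at most
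\[
 e^{sr_0}Z(t+s)\le e^{L/4}\,\E\,2^{k_t/4}\le e^{L/2}\le Z/4 .
\]
Hence for some $j\ge1$ and $r=2^jr_0$, the cuts with weights in $[r/2,r]$ have mass at least $2^{-j}Z/4\ge Z/r$. We have $r\ge\lambda L/8\ge\lambda\kappa(t)/12$ and $|\scrC_r|\le e^{tr+L}$, which proves (\ref{eq:r}).

Draw a uniform sign vector $\tau$. Keep such a cut $x$ if $\sigma^x_u=\tau_u$ at all vertices with $\deg_x(u)\ge1/\delta$. There are at most $2\delta r$ of these vertices, so each cut is kept with probability at least $2^{-2\delta r}$. The family kept is aligned, and for some $\tau$ it satisfies the first bound in (\ref{eq:moments}).

Finally, $a(x\cup x')\le2r$ on $\scrF$. By (\ref{eq:FK}) and lemma~\ref{lem:perc}, the second sum is at most
\[
 e^{2rs}\,\E\,4^{k_{t+s}}\le e^{8r/\lambda}\,\E(1+3e^{-2})^{k_t}\le e^{8r/\lambda}Z.\qedhere
\]
\end{proof}

\subsection{The lower bound}

Let $\PP$ be the joint law under which $\theta$ is uniform and $X\sim P_\theta$. Procedures may use independent randomization.

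\begin{theorem}\label{thm:lower}
There are constants $c,K>0$, depending only on $J$, with the following property. Suppose that (\ref{eq:J}) holds, $0<\ep<1$ and $\kappa(1+\ep)\ge1$. Put $R=c\,\ep\lambda\,\kappa(1+\ep)$. Then every set $C(X)\subset\Theta$ and every estimator $\hat\theta(X)$ satisfy
\begin{align}
 \PP\bigl(\theta\in C(X),\ |C(X)|\le e^{R}\bigr)&\le K\ep^{-2}\lambda^{-1/6},\label{eq:lowC}\\
 \PP\bigl(d(\hat\theta(X),\theta)\le R\bigr)&\le K\ep^{-2}\lambda^{-1/6}.\label{eq:lowd}
\end{align}
\end{theorem}

\begin{proof}
We may assume that $\delta/\ep^2$ is smaller than any given constant depending on $J$, since otherwise the claims hold for large $K$. Take $r$ and $\scrF$ from lemma~\ref{lem:family}, with $t=1+\ep$.

Put $\Gamma=e^{2J}$ and $\phi_e(s)=\log\int p_e^{1-s}q_e^s$ for $0\le s\le1$. The second derivative $\phi_e''(s)$ is the variance of $\log(q_e/p_e)$ under the density proportional to $p_e^{1-s}q_e^s$. Any two of these densities have ratio at most $\Gamma$, and so do the corresponding variances. Since $\phi_e(0)=\phi_e(1)=0$ and $\phi_e(1/2)=-a_e$, we have $\phi_e''=8a_e$ somewhere and $\phi_e'=0$ somewhere. Therefore
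\begin{equation}\label{eq:phi}
 8a_e/\Gamma\le\phi_e''\le8\Gamma a_e,\qquad|\phi_e|,\,|\phi'_e|\le8\Gamma a_e .
\end{equation}
For $e=uv$, let $\xi_e=\theta_u\theta_v\log(q_e/p_e)(X_e)$, and write $\xi(x)=\sum_{e\in x}\xi_e$. If $x=\partial(\theta\eta)$, then $\xi(x)=\log(p_\eta/p_\theta)(X)$. Consequently
\begin{equation}\label{eq:M}
 \Pi(\{\theta\}|X)\le e^{-M},\qquad\text{where }M=\max_{x\in\scrC_r}\xi(x).
\end{equation}

\emph{Step 1: concentration of $M$.} Fix $\theta$. Resampling $X_e$ can decrease $M$ only if $e$ lies in the maximizing cut, and then by no more than the decrease of $\xi_e$. So the variable $V_+$ of (\ref{eq:ES}) satisfies
\[
 V_+\le\max_{x\in\scrC_r}\sum_{e\in x}v_e,\qquad v_e=(\xi_e-P_\theta\xi_e)^2+\operatorname{Var}_\theta(\xi_e).
\]
The $v_e$ are independent, lie in $[0,5J^2]$, and have means at most $16\Gamma a_e$. Thus $P_\theta e^{v_e}\le e^{Ka_e}$. By (\ref{eq:r}), $P_\theta e^{V_+}\le e^{K_1r}$ for some $K_1=K_1(J)$. Now (\ref{eq:ES}) and Jensen's inequality give
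\begin{equation}\label{eq:conc}
 \operatorname{Var}_\theta(M)\le K_1r,\qquad
 \log P_\theta e^{w(M-P_\theta M)}\le2K_1w^2r\quad(0<w\le\tfrac12).
\end{equation}
We fix
\[
 \mu=\frac{\ep}{4\Gamma^2},\qquad \zeta=\Bigl(\frac{\mu}{12+8K_1}\Bigr)^2 .
\]

\emph{Step 2: tilting.} Let $s=\frac12+\frac{\ep}{8\Gamma}$, and define
\[
 T_e=e^{s\xi_e}/P_\theta e^{s\xi_e},\qquad T_x=\prod_{e\in x}T_e .
\]
Let $Q_x$ be the law with density $T_x$ relative to $P_\theta$. The cumulant generating function of $\xi_e$ is $\phi_e(s)$ if $\theta_u=\theta_v$, and $\phi_e(1-s)$ otherwise. Their average $\bar\phi_e$ is convex, with minimum $-a_e$ at $1/2$. By (\ref{eq:phi}),
\[
 \ep a_e/\Gamma^2\le\bar\phi'_e(s)\le\ep a_e,\qquad s\bar\phi_e'(s)-\bar\phi_e(s)\le ta_e .
\]
Hence for $e=uv\in x$,
\begin{equation}\label{eq:means}
 Q_x\xi_e\ge4\mu a_e+b_e\theta_u\theta_v,\qquad
 Q_x\log T_e\le ta_e+b'_e\theta_u\theta_v .
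\end{equation}
Here $b_e$ and $b_e'$ do not depend on $\theta$ or $x$, and are at most $16\Gamma a_e$ in absolute value.

Call $x\in\scrF$ \emph{balanced} for $\theta$ if
\[
 \max_{x'\in\scrF}\Bigl|\sum_{uv\in x\cap x'}b_{uv}\theta_u\theta_v\Bigr|\le\zeta r,
\]
and the same holds for $b'$. By lemma~\ref{lem:bias} and Markov's inequality, a given $x$ is unbalanced for at most a fraction $K\delta/\zeta$ of all $\theta$. Call $\theta$ \emph{regular} if the balanced cuts contribute at least half of the first sum in (\ref{eq:moments}). By Markov's inequality again,
\begin{equation}\label{eq:regular}
 \PP(\theta\text{ is not regular})\le K\delta/\zeta .
\end{equation}

\emph{Step 3: the second moment.} Fix a regular $\theta$. For $x\in\scrF$, let $E_x$ be the event that
\[
 \max_{x'\in\scrC_r}\Bigl|\sum_{e\in x\cap x'}(\xi_e-Q_x\xi_e)\Bigr|\le\zeta r .
\]
Symmetrize, and apply lemma~\ref{lem:chain} with $\nu_e=(\xi_e-Q_x\xi_e)^2\,1\{e\in x\}$. By (\ref{eq:phi}), the total mass of $\nu$ has $Q_x$-mean at most $8\Gamma r$. So the maximum has $Q_x$-mean at most $Kr/\sqrt\lambda$, and $Q_x(E_x)\ge1/2$.

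If $x$ is balanced, then (\ref{eq:means}) shows that on $E_x$, for all $x'\in\scrF$,
\begin{equation}\label{eq:onE}
 \xi(x)\ge2\mu r-2\zeta r\ge\mu r,\qquad
 \log T_{x\cap x'}\le ta(x\cap x')+2\zeta r .
\end{equation}
Consider
\[
 Y=\sum_{x\text{ balanced}}e^{-ta(x)}\,T_x1_{E_x}.
\]
By (\ref{eq:moments}), $P_\theta Y\ge2^{-2\delta r}Z(t)/(4r)$. The factor $T_{x'\setminus x}$ has mean one and is independent of the observations in $x$, which determine $E_x$. So for balanced $x$ and $x'\in\scrF$,
\[
 P_\theta\bigl(T_xT_{x'}1_{E_x}\bigr)=Q_x\bigl(T_{x\cap x'}1_{E_x}\bigr)\le e^{ta(x\cap x')+2\zeta r}.
\]
Summing and using (\ref{eq:moments}), we get $P_\theta Y^2\le e^{2\zeta r+8r/\lambda}Z(t)$. If $Y>0$, then $M\ge\mu r$ by (\ref{eq:onE}). The Cauchy--Schwarz inequality and $Z(t)\ge1$ give
\begin{equation}\label{eq:second}
 P_\theta(M\ge\mu r)\ge\frac{2^{-4\delta r}}{16r^2}\,e^{-2\zeta r-8r/\lambda}\ge e^{-3\zeta r}.
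\end{equation}
The last step uses $r\ge\lambda$ and the smallness of $\delta/\zeta$.

\emph{Step 4: conclusion.} Compare (\ref{eq:second}) with the exponential bound in (\ref{eq:conc}) at $w=\sqrt\zeta$. This yields
\[
 P_\theta M\ge\mu r-(3+2K_1)\sqrt\zeta\,r=\tfrac34\mu r .
\]
By Chebyshev's inequality, $P_\theta(M<\mu r/2)\le16K_1/(\mu^2r)$ for every regular $\theta$. With (\ref{eq:M}) and (\ref{eq:regular}), we obtain
\[
 \PP\bigl(\Pi(\{\theta\}|X)>e^{-\mu r/2}\bigr)\le K\delta/\ep^2 .
\]
Given $X$ and any randomization, $\theta$ is distributed according to the posterior. A set of at most $e^{\mu r/4}$ points, each of posterior mass at most $e^{-\mu r/2}$, has mass at most $e^{-\mu r/4}\le4/(\mu\lambda)$. Therefore
\begin{equation}\label{eq:final}
 \PP\bigl(\theta\in C(X),\ |C(X)|\le e^{\mu r/4}\bigr)\le K\delta/\ep^2 .
\end{equation}
With $c=1/(768\Gamma^2)$ we have $R\le\mu r/16$, and (\ref{eq:lowC}) follows. Moreover, by (\ref{eq:r}),
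\[
 |B(\hat\theta,R)|\le e^{tR}Z(t)\le e^{\mu r/8+8r/\lambda}\le e^{\mu r/4}.
\]
Taking $C(X)=B(\hat\theta(X),R)$ in (\ref{eq:final}) proves (\ref{eq:lowd}).
\end{proof}

\begin{remark}
Condition (\ref{eq:J}) cannot simply be omitted. On a path, observe each product $\theta_u\theta_v$ with the wrong sign with probability $n^{-3/2}$. With high probability no observation is wrong, so exact recovery is possible. Yet $\lambda\to\infty$, and $\kappa(1+\ep)\to\infty$ for every $\ep<1/3$.
\end{remark}

\section{Uncertainty quantification}

\begin{definition}
A set $C(X)\subset\Theta$ is a \emph{confidence set of level} $1-\alpha$ if $P_\theta(\theta\in C(X))\ge1-\alpha$ for all $\theta$. Let $N(\alpha)$ be the least $N$ for which such a set exists with $|C(X)|\le N$ always. Let $R(\alpha)$ be the least $R$ for which one exists of the form $B(\hat\theta(X),R)$.
\end{definition}

Thus $R(\alpha)$ is the minimax $(1-\alpha)$-quantile of the loss $d$. The posterior gives three constructions of confidence sets at finite graph size. The third uses the enlargement argument of \citet{KvW21}.

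\begin{proposition}\label{prop:sets}
Under the conditions of theorem~\ref{thm:upper}, the following are confidence sets:
\begin{itemize}
\item[(1.)] the $\lfloor e^{\kappa_-}\rfloor$ assignments of highest posterior mass, of level $1-\beta$;
\item[(2.)] the ball of radius $\kappa_-$ around a posterior mode, of level $1-\beta$;
\item[(3.)] the $\kappa_-$-enlargement of any set $D(X)$ with $\Pi(D(X)|X)\ge1-\gamma>0$, of level $1-\beta/(1-\gamma)$.
\end{itemize}
\end{proposition}

\begin{proof}
By (\ref{eq:upper}), with probability at least $1-\beta$ all assignments at least as likely as $\theta$ lie in $B=B(\theta,\kappa_-)$. Since $|B|\le e^{\kappa_-}$, this proves (1) and (2). If the enlargement misses $\theta$, then $D(X)$ is disjoint from $B$, so $\Pi(\Theta\setminus B|X)\ge1-\gamma$. Markov's inequality proves (3).
\end{proof}

\begin{theorem}\label{thm:main}
Consider any sequence of models that satisfy (\ref{eq:J}) with a fixed $J$ and have $\lambda\to\infty$. Let $\ep=\lambda^{-1/13}$. For every fixed $0<\alpha<1$, eventually
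\[
 \lfloor\kappa(1+\ep)\rfloor\le\log N(\alpha)\le\kappa(1-\ep),\qquad
 \lfloor\kappa(1+\ep)\rfloor\le R(\alpha)\le\kappa(1-\ep).
\]
\end{theorem}

\begin{proof}
Since $\ep\lambda/\log\lambda\to\infty$, proposition~\ref{prop:sets} applies with $\beta\to0$ and gives the upper bounds. The lower bounds are trivial when $\kappa(1+\ep)<1$. Otherwise theorem~\ref{thm:lower} applies, with $c\ep\lambda\ge1$ eventually and $\ep^{-2}\lambda^{-1/6}\to0$. Sets that violate the lower bounds then have average coverage tending to zero.
\end{proof}

The bounds do not depend on $\alpha$. At this accuracy, lowering the confidence level does not make confidence sets smaller. Exact recovery is the boundary case: the ball in proposition~\ref{prop:sets} is a single point when $\kappa(1-\ep)<\lambda$, while exact recovery fails when $\kappa(1+\ep)\ge1$.

\begin{corollary}\label{cor:stop}
In the setting of theorem~\ref{thm:main}, any $N\ge\alpha^{-2}e^{\kappa(1-\ep)}$ independent posterior draws eventually form a confidence set of level $1-\alpha$. If $\kappa(1+\ep)\ge1$, then for any sampler that visits at most $e^{\kappa(1+\ep)}$ assignments, the set of visited assignments has average coverage tending to zero.
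\end{corollary}

\begin{proof}
Write $\pi=\Pi(\{\theta\}|X)$. Given $X$, the draws miss $\theta$ with probability $(1-\pi)^N\le(N\pi)^{-1/2}$. Also $\pi^{-1/2}\le\sum_\eta\sqrt{p_\eta/p_\theta}$, whose mean is $Z(1)\le e^{\kappa_-/2}$ by (\ref{eq:Z}). This proves the first claim. The second is (\ref{eq:lowC}).
\end{proof}

\begin{remark}\label{rem:loss}
By lemma~\ref{lem:perc}(1), a factor $e^{o(\lambda)}$ is absorbed by changing $t$ by $o(1)$. So the bounds on $R(\alpha)$ hold, with another $\ep\to0$, for any loss that is within a factor $e^{o(\lambda)}$ of $d$ uniformly. This covers the number of misclassified vertices whenever every set $S$ of at most $n/2$ vertices has cut weight $|S|e^{o(\lambda)}$.
\end{remark}

\begin{example}
In the model of \citet{KvW21}, all pairs have the same edge probabilities $p,q\to0$. Assume that $p/q$ and $q/p$ are bounded, and that
\[
 \lambda\sim\tfrac n2(\sqrt p-\sqrt q)^2\to\infty .
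\]
Here $H_t$ is an Erd\H os--R\'enyi graph. For $t$ near one, counting isolated vertices and spanning trees of small components gives $ne^{-t\lambda}-1\le\kappa(t)=O(ne^{-t\lambda})$. If $\limsup\lambda/\log n<1$, then $\log N(\alpha)$ and the least Hamming radius of a confidence ball both equal
\[
 n\,e^{-(1+o(1))\lambda}.
\]
The radius agrees with the rate of \citet{ZZ} for balanced communities. The sufficient condition of \citet{KvW21} requires a radius of at least $ne^{-(1+o(1))\lambda/2}$. So that condition is not necessary: its exponent can be doubled, and cannot be improved further.
\end{example}

\begin{example}
Place $m$ groups of $\lceil\log^2m\rceil$ vertices on a ring. Pairs inside a group have fixed, distinct edge probabilities in $(0,1)$. Pairs in neighbouring groups have probabilities $2q$ and $q$, chosen so that the total weight between two neighbouring groups is $b$, where $b\to\infty$ and $b\le\frac12\log m$. Other pairs are not measured.

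For large $m$ we have $\lambda=2b$. For $t$ near one, all groups are internally connected in $H_t$ with probability $1-o(1/n)$, so $\kappa(t)=me^{-tb}+O(1)$. Hence
\[
 \log N(\alpha)=m\,e^{-(1+o(1))\lambda/2}\ge m^{1/2-o(1)}.
\]
Given the other labels, each vertex can be classified with error probability $o(1/n)$. The single-vertex heuristic therefore predicts exact recovery, whereas every confidence set must be super-polynomially large.
\end{example}

\section{Discussion}

Under the conditions of theorem~\ref{thm:main}, the uncertainty about the communities behaves as if each component of the Hellinger graph carried one unknown sign. This holds even though no single observation is conclusive. Corollary~\ref{cor:stop} gives a corresponding answer on early stopping: a short list of posterior draws suffices when the Hellinger graph has few components, and no sampler can produce a short valid list when it has many. The corollary counts draws and says nothing about the time needed to generate them.

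Several questions remain. The exponent $1/13$ comes from the proof and is unlikely to be optimal. The lower bound is an average over $\theta$, and particular assignments may be easier. Outside the situation of remark~\ref{rem:loss}, we do not determine the rate for the number of misclassified vertices, since a light cut can separate many of them. We also do not treat a bounded minimum cut, unknown edge distributions, or more than two communities.

\appendix

\section{Notation and cited results}

We write $Pf$ for the integral of $f$ with respect to $P$. The symbol $K_0$ denotes absolute constants and $K$ denotes constants depending only on $J$; both may change from line to line. We use the following results.

\emph{Tree packing} \citep{NW,Tutte}. If a weighted graph has minimum cut $\lambda$, there are weights $m_T\ge0$ on its spanning trees with $\sum_Tm_T=\lambda/2$ and $\sum_{T\ni e}m_T\le a_e$ for every $e$.

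\emph{Empirical processes} \citep[chapters 6--8]{Ver}. A class of sets of VC dimension at most $D$ has covering numbers at most $(2/u)^{K_0D}$ at scale $0<u<1$ in $L^2$ of any probability measure. We combine this with Dudley's entropy integral. We also use symmetrization, and the fact that replacing random signs by standard normal variables decreases the expected supremum of a linear process by at most a factor $\sqrt{\pi/2}$. By the Sudakov--Fernique inequality, a centred Gaussian process with smaller increment variances has a smaller expected supremum.

\emph{Efron--Stein inequalities} \citep[in particular theorem 2]{BLM}. Let $M$ be a bounded function of independent variables $X_e$. Let $M^{(e)}$ be its value after resampling $X_e$, and let $V_+=\sum_e\E[(M-M^{(e)})_+^2\,|\,X]$. Then for $0<w<1$,
\begin{equation}\label{eq:ES}
 \operatorname{Var}(M)\le\E V_+,\qquad
 \log\E e^{w(M-\E M)}\le\frac w{1-w}\log\E e^{wV_+}.
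\end{equation}

\section{Uniform bounds over cuts}\label{app:cuts}

\subsection{Noise on overlaps}

The first lemma rests on the small VC dimension of light cuts. Bounds of this kind appear in work on detecting network failures \citep{KSS}.

\begin{lemma}\label{lem:chain}
Let $r\ge\lambda$, and let $\nu$ be a measure on pairs with total mass $|\nu|$. Let $W(x)=\sum_j\varepsilon_jc_j(x)$ for $x\in\scrC_r$, where the $\varepsilon_j$ are independent uniform signs. Suppose that $c_j(\varnothing)=0$ and
\[
 \sum_j\bigl(c_j(x)-c_j(x')\bigr)^2\le\nu(x\triangle x')\qquad(x,x'\in\scrC_r).
\]
Then $\E\max_{x\in\scrC_r}|W(x)|\le K_0\sqrt{|\nu|\,r/\lambda}$.
\end{lemma}

\begin{proof}
Let $\mathscr S$ be the class of vertex sets $S$ whose cut $\partial S$ has weight at most $r$. Suppose that it shatters a set of $2j$ vertices. In each spanning tree, pair these vertices so that the total length of the connecting paths is least. The paths are then edge-disjoint, since two paths that share an edge could be re-paired and shortened.

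Choose a uniformly random subset of the $2j$ vertices, and let $S\in\mathscr S$ have that trace. Each pair is separated with probability $1/2$. So on average $\partial S$ contains at least $j/2$ edges of each tree. Tree packing gives $r\ge\lambda j/4$. Hence the VC dimension of $\mathscr S$ is at most $8r/\lambda+1\le9r/\lambda$.

Give each vertex the total $\nu$-mass of the pairs containing it. This defines a measure $\bar\nu$ of mass $2|\nu|$, with $\nu(\partial S\triangle\partial S')\le\bar\nu(S\triangle S')$. So $W(\partial S)$ has sub-Gaussian increments for the $L^2(\bar\nu)$ distance, and the entropy integral gives the claim.
\end{proof}

\subsection{Bias on overlaps}

The products $\theta_u\theta_v$ are not independent. On a dense part of a cut, a competitor could align itself with $\theta$ and make their sum large. The next lemma shows that the members of an aligned family cannot do so.

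\begin{lemma}\label{lem:bias}
Suppose that $\lambda\ge64$, $r\ge\lambda$ and $|b_e|\le a_e\le J$ for all $e$. Let $\scrF\subset\scrC_r$ be aligned, and let the $\theta_u$ be independent uniform signs. Then for every $x\in\scrF$,
\[
 \E\max_{x'\in\scrF}\Bigl|\sum_{uv\in x\cap x'}b_{uv}\theta_u\theta_v\Bigr|\le K\delta r .
\]
\end{lemma}

\begin{proof}
Note that $\delta\le1/2$. The cut $x$ is a bipartite graph with sides $V^\pm=\{u:\sigma^x_u=\pm1\}$. Call $u$ \emph{heavy} if $\deg_x(u)>\delta^{-4}$, and \emph{light} otherwise. There are at most $2\delta^4r$ heavy vertices.

\emph{Pairs with a light endpoint.} First take the pairs of $x$ whose endpoint in $V^+$ is light, and condition on the signs in $V^-$. The sum is then linear in the signs of these light endpoints. When $x'$ is replaced by $x''$, the coefficient of $\theta_u$ changes by at most the weight of $x\cap(x'\triangle x'')$ at $u$, and that weight is at most $\delta^{-4}$. So lemma~\ref{lem:chain} applies with $\nu_e=\delta^{-4}a_e1\{e\in x\}$. It bounds the expected maximum by $K_0\delta^{-2}r/\sqrt\lambda=K_0\delta r$. The remaining pairs with a light endpoint in $V^-$ are treated in the same way.

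\emph{Two bounds for heavy pairs.} Let $G$ consist of the pairs of $x$ with positive weight and two heavy endpoints. From now on, vertices and sums refer to $G$. Let $g_u=\sum_va_{uv}$, so that $\sum_ug_u\le2r$. By the Cauchy--Schwarz inequality,
\[
 \Delta:=\sum_u\Bigl(\sum_va_{uv}^2\Bigr)^{1/2}\le\sum_u\sqrt{Jg_u}\le2\sqrt J\,\delta^2r .
\]
Define
\[
 (Af)_u=\frac1{g_u}\sum_va_{uv}f_v,\qquad(A'f)_u=\frac1{g_u}\sum_vb_{uv}f_v .
\]
For a function $F$ on pairs, with $u\in V^+$ and $v\in V^-$, write
\[
 \langle F\rangle=\sum_{uv\in G}b_{uv}\theta_u\theta_vF(u,v).
\]
Below, $f$ and $h$ range over all vectors with entries in $[-1,1]$. First,
\begin{equation}\label{eq:star}
 \E\sup_f|\langle f_u\rangle|\le\sum_u\E\Bigl|\sum_vb_{uv}\theta_v\Bigr|\le\Delta,
\end{equation}
and the same holds for $\langle f_v\rangle$. Second, if $\psi:[-1,1]\to[-2,2]$ is $\ell$-Lipschitz with $\ell\ge1$, then
\begin{equation}\label{eq:smooth}
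 \E\sup_{f,h}\bigl|\langle\psi((Af)_u)\,h_v\rangle\bigr|\le K_0\ell\Delta .
\end{equation}
To prove this, absorb $\theta_v$ and the overall sign into $h_v$. The left-hand side becomes
\[
 \E\sup_{f,h}\sum_{u\in V^+}\theta_ug_u\,\psi((Af)_u)\,(A'h)_u .
\]
Replace the $\theta_u$ by standard normal variables $\gamma_u$. The increment variances of the resulting process are at most those of
\[
 \sqrt2\,\ell\sum_{u\in V^+}\gamma_ug_u(Af)_u+\sqrt8\sum_{u\in V^+}\gamma'_ug_u(A'h)_u,
\]
where $\gamma'$ is an independent copy of $\gamma$. The supremum of the first sum is $\sum_v|\sum_ua_{uv}\gamma_u|$, which has mean at most $\Delta$. The second sum is bounded in the same way. The Sudakov--Fernique inequality gives (\ref{eq:smooth}).

\emph{Reduction to these bounds.} Given $x'\in\scrF$, let $y=\sigma^x\sigma^{x'}$ and $m=Ay$. For $uv\in G$ we have $1\{uv\in x'\}=(1+y_uy_v)/2$, and
\[
 1+y_uy_v=1+m_uy_u+m_vy_v-m_um_v+(y_u-m_v)(y_v-m_u).
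\]
By (\ref{eq:star}) and (\ref{eq:smooth}), the first four terms contribute at most $K_0\Delta$ to the expected maximum.

For the last term, let $\psi(w)=0$ for $w\le-1+\delta$ and $\psi(w)=1-w$ for $w\ge-1+2\delta$, and interpolate linearly. This function is $(2/\delta)$-Lipschitz. By (\ref{eq:smooth}), the term $\langle\psi(m_u)\psi(m_v)\rangle$ contributes at most $K_0\Delta/\delta\le K\delta r$. It remains to show that, for every $x'\in\scrF$,
\begin{equation}\label{eq:approx}
 \sum_{uv\in G}a_{uv}\bigl|(y_u-m_v)(y_v-m_u)-\psi(m_u)\psi(m_v)\bigr|\le44\,\delta r .
\end{equation}
The absolute value is always at most $8$. We distinguish three kinds of pairs.

(a) The pairs with an endpoint $v$ such that $g_v\le\delta^{-3}$ have total weight at most $2\delta^4r\cdot\delta^{-3}=2\delta r$. They contribute at most $16\delta r$.

(b) If $|m_v|>1-\delta$, then $|\psi(m_v)|\le\delta$ and
\[
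 \sum_ua_{uv}|y_u-m_v|=g_v(1-m_v^2)\le2\delta g_v .
\]
So the pairs at $v$ contribute at most $6\delta g_v$. Summing over such vertices on both sides gives at most $12\delta r$.

(c) Each endpoint $v$ of any other pair satisfies
\[
 \deg_{x'}(v)\ge g_v\frac{1+y_vm_v}2\ge\frac{\delta^{-2}}2\ge\frac1\delta .
\]
It is also heavy, so alignment gives $y_v=1$. Thus $y_u=y_v=1$ for these pairs, and their terms in (\ref{eq:approx}) vanish unless an endpoint $v$ has $m_v<-1+2\delta$. At such a vertex, the pairs with $y_u=1$ have weight $g_v(1+m_v)/2\le\delta g_v$. These pairs contribute at most $16\delta r$.

This proves (\ref{eq:approx}), and with it the lemma.
\end{proof}

\end{document}
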